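\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\MSE}{\mathrm{MSE}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Counting the Silent: When Can Community-based Moderation\\ Get It Right under Conformity and Self-Censorship?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raters who are penalized for disagreeing with a platform's verdict can shade their ratings or withhold them. Alimohammadi, Huang, Borgs and Chayes report evidence of both on Community Notes, but their theory treats unposted ratings as missing at random. We ask whether helpfulness can be recovered when every note has its own unknown distortion of the ratings and its own unknown, opinion-dependent probability of posting. We use a Gaussian latent-factor model with bounded parameters, in which these two functions are shared by the raters of a note, posting probabilities are of a common order, and viewpoints are uncorrelated with precision. Recovery is impossible if all raters are equally precise. If their unknown precisions differ, the log-likelihood vectors of the possible ratings trace a parabola, and its vertex marks what a rater who perceived the note correctly would post. Given comparable numbers of raters and notes, an at least polylogarithmic number $k$ of ratings per note, and nondegeneracy conditions, we locate this rating in polynomial time. The mean squared error is $O(1/k)$ for linear distortions and $O(k^{-2/3})$ for general increasing bi-Lipschitz contractions, and both rates are optimal in $k$. The same bounds hold for true helpfulness whenever posted ratings are honest, and in every equilibrium in which the raters' common forecast of the verdict is right on average. In a two-camp example, such equilibria instead tie weighted least squares to the majority's opinion.
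\end{abstract}

Community Notes decides which annotations appear under a post by fitting a latent-factor model to volunteers' ratings \cite{wojcik}. It also scores the volunteers by how often they agree with its decisions. Alimohammadi et al.\ \cite{ahbc} studied the introduction of this \emph{consensus-based audit} and found two changes. Minority raters moved toward the majority, and they spent less of their activity on controversial notes. The second change resembles a spiral of silence \cite{noelle}, and it raises a basic question: \textbf{can a platform learn what its crowd thinks when those who disagree keep quiet?}

The theory in \cite{ahbc} addresses the first change. It shows that conformity biases the estimate of helpfulness, and that weighting raters by inverse residual variance is efficient if they are honest. Throughout, ratings are assumed to be missing completely at random. Yet a rater who expects to be penalized for an opinion can simply not post it. The chance of seeing a rating then depends on its value, in a way that differs from note to note. The platform does not see the withheld opinions, and may not know who looked at the note.

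This appears to leave nothing to estimate. Suppose that an opinion $x$ is posted with probability proportional to $e^{\lambda x}$. Gaussian opinions with variance $\sigma^2$ then look exactly like Gaussian opinions whose mean is higher by $\lambda\sigma^2$. The factor model fits perfectly and reports the wrong helpfulness.

The shift, however, is proportional to $\sigma^2$, so the same pressure moves noisy raters further than precise ones. The differences in precision that \cite{ahbc} uses to reduce variance can therefore be used to remove bias. After adjusting for viewpoint, \emph{the correct rating is the one at which precise raters are most over-represented}. This description is unaffected if some ratings are suppressed or if the rating scale is warped. The difficulty is to apply it when precisions and viewpoints must be learned from the same distorted data.

We make three contributions, all in a Gaussian model in which the raters of a note share one behavior and viewpoints are uncorrelated with precision. (1) Under boundedness and nondegeneracy conditions, we give polynomial-time estimators of the rating that a correct perception would produce. They need no ground truth, trusted raters or undistorted data. (2) We show that these estimators recover true helpfulness in every rational-expectations equilibrium satisfying those conditions, whereas least squares can be captured by the majority. (3) We prove that the rates are optimal in the number of ratings, and that recovery in this model requires both unequal precisions and more than two rating levels.

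\subsection*{Related Work}

Our behavioral model extends that of \cite{ahbc}. Goyal, Arora and Goel \cite{goyal} give each rater a sensitivity to quality, to improve sample efficiency and resistance to manipulation. Gamba et al.\ \cite{gamba1,gamba2} show that the fitted quality is always the opinion of some reference viewpoint, and they study the decision to join the rater pool. We use the mean viewpoint as the reference, and study the decision to post a particular opinion on a particular note.

The closest statistical work is on nonignorable matrix completion. Li et al.\ \cite{li} and A et al.\ \cite{a} use pairwise likelihoods to eliminate one unknown selection function common to the whole matrix. The latter paper obtains near-optimal rates and identifies the matrix up to an additive constant. With a separate selection function for each note, that ambiguity becomes one constant per note, which is exactly the helpfulness that we want. Our results resolve this ambiguity, and they also allow unknown distortions of the observed values. Other work lets missingness depend on the underlying matrix or on latent factors \cite{ma,bhattacharya,chen}.

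Using unequal variances to detect and correct selection is an established idea in meta-analysis \cite{egger,andrews}, and heteroskedasticity is a known source of identification in econometrics \cite{rigobon}. In particular, Andrews and Kasy \cite{andrews} identify publication probabilities when standard errors are observed and independent of true effects. Our balance condition plays the role of their independence assumption. Here the variances are unobserved, exposure to a note is otherwise unmodeled, and reports are distorted as well as selected. Our rule also recalls the surprisingly popular answer of \cite{prelec}, although it collects no forecasts.

Several tools are borrowed. The pairwise likelihood goes back to \cite{kalbfleisch,liang}. We combine max-norm and nuclear-norm regularization as in \cite{fang}, follow the restricted-convexity scheme of \cite{negahban}, and finish with a cube-root argument in the style of \cite{kim}.

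\section*{A Behavioral Model of Conformity and Silence}

\subsection*{Model}

There are $U$ raters and $N$ notes. Rater $u$'s private opinion of note $n$ is
\[
x_{un}=i_n+y_{un}+\epsilon_{un},\qquad y_{un}=h_u+f_ug_n,\qquad \epsilon_{un}\sim\mathcal N\bigl(0,\,1/(w_u\tau_n)\bigr).
\]
Here $i_n$ is the note's helpfulness, $h_u$ is the rater's leniency, $f_u$ is her viewpoint, and $g_n$ is the note's slant. We call $w_u$ her \emph{precision}. The factor $\tau_n$ lets some notes be harder to judge than others. With $\tau_n=1$ this is the signal model of \cite{ahbc}, specialized to Gaussian noise. We fold the global intercept into $i_n$ and measure $h_u,f_u$ from their population means, so $i_n$ is the average opinion of the population, silent members included. All parameters are treated as fixed and unknown. Fix a constant $K\ge3$.

\begin{definition}[Behavior]\label{def:behavior}
The behavior on note $n$ consists of
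\begin{itemize}
\item a forecast $m_n\in[0,1]$ of the platform's verdict;
\item a \emph{conformity map} $T_n:\R\to\R$ with $T_n(m_n)=m_n$ and all difference quotients in $[1/K,1]$;
\item a measurable \emph{posting function} $\pi_n:\R\to[0,1]$.
\end{itemize}
Rater $u$ sees note $n$ with a probability that may depend on the pair $(u,n)$ but not on $\epsilon_{un}$. If she sees it, she posts $a_{un}=T_n(x_{un})$ with probability $\pi_n(x_{un})$. Different pairs are independent. The platform observes only who posted what, and it discards ratings outside $[0,1]$.
\end{definition}

This behavior arises from a wide class of audits. Let abstaining give utility zero, and let posting $a$ give
\begin{equation}\label{eq:utility}
-\tfrac12(a-x_{un})^2-\Phi_n(a-m_n)+\zeta_{un}.
\end{equation}
The penalty $\Phi_n$ is convex, is minimized at $0$, and has a $(K-1)$-Lipschitz derivative. The independent shock $\zeta_{un}$ has a law depending only on $n$. The best report solves $x_{un}=a+\Phi_n'(a-m_n)$, which defines $T_n$. The rater posts if her maximal utility is nonnegative, which defines $\pi_n$.

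The choice $\Phi_n(d)=(1-\rho_n)d^2/(2\rho_n)$ gives \emph{linear conformity},
\[
T_n(x)=\rho_nx+(1-\rho_n)m_n .
\]
Up to scale this is the utility of \cite{ahbc}, with a forecast common to all raters and with the option to abstain added. Our estimation theorems do not require \eqref{eq:utility}.

\subsection*{What the Platform Observes}

Define
\[
j_n=T_n(i_n),\qquad z_n(a)=T_n^{-1}(a)-i_n .
\]
Thus $j_n$ is the report of a rater who perceives the note correctly, and it is the unique zero of $z_n$. \textbf{If posted ratings are honest, then $j_n=i_n$, whatever the pattern of silence.} By a change of variables, the probability that $u$ posts a rating in $da$ is
\begin{equation}\label{eq:model}
P_{un}(da)=e_{un}\exp\Bigl(-\tfrac12\tau_nw_u\bigl(z_n(a)-y_{un}\bigr)^2\Bigr)\,\nu_n(da),
\end{equation}
for unknown numbers $e_{un}$ and unknown probability measures $\nu_n$ on $[0,1]$.

From now on we take \eqref{eq:model} as the model, and we allow $\nu_n$ to be discrete. This includes a three-button interface. Suppose that a rater chooses $a\in\{0,\frac12,1\}$ with probability proportional to
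\[
\exp\bigl(-w_u\bigl[\tfrac12(a-i_n-y_{un})^2+\Phi_n(a-m_n)\bigr]\bigr),
\]
with the quadratic penalty above, and then posts with a probability depending on $n$ and $a$. Completing the square gives \eqref{eq:model} with linear $T_n$ and $\tau_n=\rho_n$.

For vectors indexed by raters, write $\langle x,x'\rangle=U^{-1}\sum_ux_ux'_u$ and $\|x\|^2=\langle x,x\rangle$. Let $\tilde x$ be $x$ minus its mean, and take products of vectors entrywise. Put
\[
\alpha_n=\tau_n\tilde w,\qquad \beta_n=\tau_n\widetilde{wy_n},\qquad
\Delta=\|\tilde w\|,\qquad b=|\langle\tilde w,wh\rangle|+|\langle\tilde w,wf\rangle| .
\]
The \emph{spread} $\Delta$ is the standard deviation of the precisions. The \emph{imbalance} $b$ measures whether precise raters lean in one direction. Suppose that the pairs $(h_u,f_u)$ are drawn independently, are bounded, and have mean zero at every precision, as they do in \cite{ahbc} after centering. Then $\E b^2=O(1/U)$, which is no larger than the other terms in our bounds. This still permits a link between precision and extremity $|f_u|$, such as the one reported in \cite{goyal}.

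Fix a second constant $\kappa>0$.

\begin{assumption}[Bounds and sampling]\label{as:basic}
The numbers $U/N$, $w_u$ and $\tau_n$ lie in $[1/K,K]$. Also $|h_u|,|f_u|,|g_n|\le K$ and $i_n\in[0,1]$. For some $p\le1$, all posting probabilities $q_{un}=P_{un}([0,1])$ lie in $[\kappa p,p]$, and $k:=pU\ge\log(U+N)$.
\end{assumption}

A note therefore receives on the order of $k$ ratings. Since $j_n$ lies between $m_n$ and $i_n$, it belongs to $[0,1]$. We combine Assumption~\ref{as:basic} with one of the following.

\begin{assumption}[Linear conformity]\label{as:linear}
Every $T_n$ has the linear form above, and $\Cov_{\nu_n}(a,a^2)\succeq\kappa I$, where the left side is the covariance matrix of $(a,a^2)$.
\end{assumption}

\begin{assumption}[General conformity]\label{as:general}
Every $\nu_n$ has a density with values in $[\kappa,1/\kappa]$. Moreover $\Delta\ge\kappa$, $\|\beta_n\|\ge\kappa$ for all $n$, and $k\ge\log^{3/2}(U+N)$.
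\end{assumption}

The covariance condition says quantitatively that at least three rating values are used. It allows whole ranges of opinion, even those containing the truth, never to be posted. The condition on $\beta_n$ holds when raters differ enough in leniency or viewpoint. Neither assumption asks that $\pi_n$ be smooth or monotone. Below, $c$ and $C$ denote positive constants depending only on $K$ and $\kappa$.

\section*{Aggregating by Who Gave Each Rating}

Expand the square in \eqref{eq:model}. After $e_{un}$ and $\nu_n$ are changed by factors between $c$ and $C$, it becomes
\begin{equation}\label{eq:parabola}
P_{un}(da)=e_{un}\,e^{\theta_{un}(a)}\,\nu_n(da),\qquad
\theta_n(a)=z_n(a)\,\beta_n-\tfrac12z_n(a)^2\,\alpha_n\in\R^U .
\end{equation}
Here $|\langle\alpha_n,\beta_n\rangle|\le Cb$. When $b=0$ and both vectors are nonzero, the curve $a\mapsto\theta_n(a)$ is a parabola with axis $\alpha_n$, and it reaches its vertex at $a=j_n$.

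Silence enters only through $\nu_n$ and leaves this curve unchanged. Unknown exposure means that the curve is seen only up to translation. Conformity changes only its parametrization. The vertex can be recognized despite all three. If $\Delta=0$, the parabola degenerates to a line, which has no distinguished point.

\subsection*{The Pairwise Fit}

Suppose that two raters posted $a$ and $a'$ on the same note. The conditional probability of which rater posted which value involves neither $e_{un}$ nor $\nu_n$. Let $t:[0,1]\to[-1,1]^d$ be a feature map with $d\le2$, and let $\Omega_n$ be the set of raters who posted on note $n$. Arrange vectors $\vartheta_{un}\in\R^d$ in a matrix $\Theta\in\R^{U\times dN}$. With $\ell(x)=\log(1+e^{-x})$, set
\[
L(\Theta)=\frac1k\sum_n\sum_{u,u'\in\Omega_n}\ell\Bigl((\vartheta_{un}-\vartheta_{u'n})\cdot\bigl(t(a_{un})-t(a_{u'n})\bigr)\Bigr).
\]
The \emph{pairwise fit} is any feasible solution, optimal to within additive error $1$, of the convex program
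\begin{equation}\label{eq:program}
\min\ L(\Theta)+C_0\sqrt k\,\|\Theta\|_*\qquad\text{subject to}\qquad\one^\top\Theta=0,\quad\|\Theta\|_{\max}\le R .
\end{equation}
Here $\|\cdot\|_*$ is the nuclear norm. The max-norm $\|\Theta\|_{\max}$ is the minimum, over factorizations $\Theta=XY^\top$, of the largest Euclidean row norm of $X$ times that of $Y$. The constants $R$ and $C_0$ are taken large in terms of $K$ and $\kappa$.

\subsection*{The Slope Estimator}

\noindent\textbf{First stage:} Run the pairwise fit with $t(a)=(a,-a^2/2)$. Call the two columns for note $n$ $\hat B_n$ and $\hat A_n$, in that order.

\smallskip
\noindent\textbf{Second stage:} Output the regression slope $\hat\imath_n=\langle\hat A_n,\hat B_n\rangle/\|\hat A_n\|^2$, clipped to $[0,1]$. Throughout, $0/0=0$.

\subsection*{The Vertex Estimator}

Let $\delta=k^{-1/3}$ and let $M\ge5$ be a large constant. Put $\xi_l=(l-1)/M$ and $I_l=[\xi_l,\xi_l+\delta]$ for $l=1,\dots,M$. If $\delta\ge1/M$, output $\frac12$. Otherwise, split the posted ratings into two halves by fair coins.
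\begin{enumerate}
\item \textbf{Estimate points on the curve.} For each $l\ge2$, run the pairwise fit on the first-half ratings in $I_1\cup I_l$, with $t=\one_{I_l}$ and with $k\delta$ in place of $k$. Call column $n$ of the result $\hat\Gamma_{nl}$, and put $\hat\Gamma_{n1}=0$.
\item \textbf{Fit a parabola.} For each note, fit points $v'+z'_l\beta'-\frac12{z'_l}^2\alpha'$ with $\alpha'\perp\beta'$ to the points $\hat\Gamma_{nl}$, as specified in Appendix~\ref{app:vertex}. Let $l^*$ minimize $|z'_l|$.
\item \textbf{Find the rating at the vertex.} From the note's second-half ratings $a_u$, compute
\[
\hat\gamma=\frac{\sum_{u:\,a_u\in I_1}\beta'_ue^{v'_u}}{\sum_{u:\,a_u\in I_1}e^{v'_u}},\qquad
S(a)=\sum_{u:\,a_u\le a}(\beta'_u-\hat\gamma).
\]
Output a minimizer $\hat\imath_n$ of $S$ over $\{a\in[0,1]:|a-\xi_{l^*}|\le2K/M\}$.
\end{enumerate}
The number $\hat\gamma$ predicts the average of $\beta'_u$ among raters who post $j_n$. Step~3 finds the rating at which the observed average crosses this prediction.

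Besides the ratings, both estimators use only $k$, $K$ and $\kappa$. For fixed $K$ and $\kappa$ they run in polynomial time.

\section*{Results}

Write $\MSE(\hat\imath,j)=N^{-1}\sum_n\E(\hat\imath_n-j_n)^2$. All proofs are in Appendix~\ref{app:theory}.

\subsubsection*{Least squares under silence}

We begin with an example that favors least squares: the viewpoints are known, there is no sampling error, and the forecast is correct. Consider one note, with ratings on the whole real line, $\tau=1$, $h=0$ and precisions in $[1/K,K]$. A minority of share $\chi\in(0,\frac12)$ has $f_u=1-\chi$, and the majority has $f_u=-\chi$. Conformity is linear, and a rater who sees the note posts exactly when $|x-m|\le\Lambda$. This is \eqref{eq:utility} with a quadratic penalty and a constant shock. The verdict is the intercept of the population least-squares fit of posted ratings on $(1,f_u)$.

\begin{proposition}\label{prop:capture}
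In this example, take any positive exposure probabilities and any positive rater weights. Some forecast $m$ equals the verdict that it induces. Every such forecast satisfies
\[
|m-(i-\chi g)|\le C_1,
\]
where $C_1$ depends only on $K,\Lambda,\chi$. As $|g|\to\infty$, a minority rater who sees the note posts with probability tending to $0$, while this probability stays bounded below for the majority.
\end{proposition}

The verdict thus stays near the majority's opinion $i-\chi g$, and its bias grows linearly with the slant. Inverse-variance weights do not help. The example also produces the minority's withdrawal from controversial notes that was observed in \cite{ahbc}.

\subsubsection*{Recovery under linear conformity}

\begin{theorem}\label{thm:linear}
Under Assumptions \ref{as:basic} and \ref{as:linear}, if $\Delta>0$, the slope estimator satisfies
\[
\MSE(\hat\imath,j)\le\frac{C}{\Delta^4}\Bigl(\frac1k+b^2\Bigr).
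\]
If \eqref{eq:model} holds only up to factors $e^{r_{un}(a)}$ with $|r_{un}|\le\eta\le1$, the same bound holds with $\eta^2$ added inside the parentheses.
\end{theorem}

For fixed spread and $b^2=O(1/k)$, this is the order of error that honest, randomly sampled ratings would give. The last sentence of the theorem bounds the effect of small departures from Gaussian noise or from shared behavior, measured in log-density.

\subsubsection*{Recovery under general conformity}

\begin{theorem}\label{thm:general}
Under Assumptions \ref{as:basic} and \ref{as:general}, for arbitrary unknown conformity maps as in Definition~\ref{def:behavior}, the vertex estimator satisfies
\[
\MSE(\hat\imath,j)\le C\bigl(k^{-2/3}+b^2\bigr).
\]
\end{theorem}

The platform therefore does not need to know how raters perceive its audit.

\subsubsection*{True helpfulness in equilibrium}

When reports are distorted, some restriction on forecasts is needed to pass from $j_n$ to $i_n$. For instance, under linear conformity $z_n$ depends on $(i_n,m_n)$ only through $\rho_ni_n+(1-\rho_n)m_n$. We use rational expectations. If the platform publishes $\hat\imath$, call the forecasts an \emph{equilibrium} when $m_n=\E\hat\imath_n$ for all $n$, with the ratings generated by those forecasts.

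\begin{corollary}\label{cor:equilibrium}
For either estimator and any forecasts,
\[
\sqrt{\MSE(\hat\imath,i)}\le K\sqrt{\MSE(\hat\imath,j)}+(K-1)\Bigl(\frac1N\sum_n(m_n-\E\hat\imath_n)^2\Bigr)^{1/2}.
\]
Hence, in every equilibrium satisfying the assumptions of Theorem \ref{thm:linear} or \ref{thm:general}, that theorem's bound holds for true helpfulness, with an extra factor $K^2$. Under \eqref{eq:utility}, with fixed penalties, shock laws and exposure probabilities, an equilibrium exists.
\end{corollary}

Raters continue to conform and to withhold ratings in these equilibria. For comparison, take the example of Proposition~\ref{prop:capture} with a fixed slant, with exposures of a common order, and with the same nonconstant distribution of precisions in both camps. Then $b=0$, and after a change of units such notes fall under Theorem~\ref{thm:linear} for suitable $K$ and $\kappa$.

\subsubsection*{What is necessary}

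The next bounds are over the model \eqref{eq:model}. All instances used in them have $j_n=i_n$, so they concern true helpfulness.

\begin{theorem}\label{thm:lower}
Let $\kappa$ be small enough in terms of $K$. Fix $U,N,p,w,h,f,g$ as in Assumption~\ref{as:basic}, and let $\tau_n=1$.
\begin{enumerate}
\item[(a)] Every estimator, even one that knows these parameters, has
\[
\MSE(\hat\imath,i)\ge c\min\{1,\,1/(k\Delta^2)\}
\]
on some instance with honest posted ratings satisfying Assumptions \ref{as:basic} and \ref{as:linear}. In particular, the worst-case error does not vanish when $\Delta=0$.
\item[(b)] If $\Delta\ge\kappa$, all $\|\beta_n\|\ge\kappa$ and $k\ge\log^{3/2}(U+N)$, every such estimator has $\MSE(\hat\imath,i)\ge ck^{-2/3}$ on some instance with $m=i$ satisfying Assumptions \ref{as:basic} and \ref{as:general}.
\item[(c)] Suppose that every $T_n$ is the identity and every $\nu_n$ is supported on $\{0,1\}$. Then there is another instance, with possibly different rater parameters, in which the data have the same law and each helpfulness is $1-i_n$. It has the same $\Delta$ and $b$, and obeys the parameter bounds with $K^3$ in place of $K$.
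\end{enumerate}
\end{theorem}

For fixed $\Delta>0$ and $b^2=O(1/k)$, the minimax rates are therefore $1/k$ under linear conformity and $k^{-2/3}$ under general conformity. We have not closed the gap between $\Delta^{-2}$ in part (a) and $\Delta^{-4}$ in Theorem~\ref{thm:linear}.

\section*{Conclusion}

When ratings are missing at random, the value of a rater pool grows with its total precision $\sum_uw_u$. When raters censor themselves, Theorem~\ref{thm:lower} shows that it is limited by $\sum_u(w_u-\bar w)^2$, where $\bar w$ is the mean precision. An audit that retains only a uniformly reliable group can thus remove the information needed to correct the silence it causes. The same theorem gives a role to a third rating level such as \emph{Somewhat Helpful}.

The main restrictions are Gaussian noise, behavior shared by the raters of a note, and balance between precision and viewpoint. Discrete ratings are covered in the logit form described above; thresholded Gaussian ratings are not. Our constants are large, and we have not tested the estimators on platform data.

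\begin{thebibliography}{99}\small
\bibitem{a} Y.~A, G.~Zhang, Y.~Zeng and B.~Zhang. Computational efficient and minimax optimal nonignorable matrix completion. arXiv:2504.04016, 2025.
\bibitem{ahbc} Y.~Alimohammadi, K.~Huang, C.~Borgs and J.~Chayes. Auditing the auditors: Does community-based moderation get it right? arXiv:2603.18053, 2026.
\bibitem{andrews} I.~Andrews and M.~Kasy. Identification of and correction for publication bias. \emph{American Economic Review} 109, 2019.
\bibitem{bvh} A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability} 44, 2016.
\bibitem{bhattacharya} S.~Bhattacharya and S.~Chatterjee. Matrix completion with data-dependent missingness probabilities. arXiv:2106.02290, 2021.
\bibitem{chen} X.~Chen, X.~Niu, G.~Xu and J.~Zhu. Noisy matrix completion under informative missingness. arXiv:2610.04859, 2026.
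\bibitem{egger} M.~Egger, G.~Davey Smith, M.~Schneider and C.~Minder. Bias in meta-analysis detected by a simple, graphical test. \emph{BMJ} 315, 1997.
\bibitem{fang} E.~Fang, H.~Liu, K.-C.~Toh and W.-X.~Zhou. Max-norm optimization for robust matrix recovery. \emph{Mathematical Programming} 167, 2018.
\bibitem{gamba1} D.~Gamba, S.~Ha, D.~Romero and G.~Schoenebeck. Can ideologues agree on quality? From non-identifiable latent factors to collective outcomes. arXiv:2611.28615, 2026.
\bibitem{gamba2} D.~Gamba, S.~Ha, D.~Romero and G.~Schoenebeck. Can strategic ideologues agree on quality? Incentives in latent factor models. arXiv:2612.04717, 2026.
\bibitem{goyal} M.~Goyal, N.~Arora and A.~Goel. Quality-sensitive matrix factorization for Community Notes: Towards sample efficiency and manipulation resistance. arXiv:2604.11224, 2026.
\bibitem{kalbfleisch} J.~Kalbfleisch. Likelihood methods and nonparametric tests. \emph{Journal of the American Statistical Association} 73, 1978.
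\bibitem{kim} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Annals of Statistics} 18, 1990.
\bibitem{li} J.~Li, J.~Wang, R.~Wong and K.~C.~G.~Chan. A pairwise pseudo-likelihood approach for matrix completion with informative missingness. \emph{NeurIPS}, 2024.
\bibitem{liang} K.-Y.~Liang and J.~Qin. Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. \emph{Journal of the Royal Statistical Society B} 62, 2000.
\bibitem{ma} W.~Ma and G.~Chen. Missing not at random in matrix completion. arXiv:1910.12774, 2019.
\bibitem{negahban} S.~Negahban and M.~Wainwright. Restricted strong convexity and weighted matrix completion. \emph{Journal of Machine Learning Research} 13, 2012.
\bibitem{noelle} E.~Noelle-Neumann. The spiral of silence. \emph{Journal of Communication} 24, 1974.
\bibitem{prelec} D.~Prelec, H.~S.~Seung and J.~McCoy. A solution to the single-question crowd wisdom problem. \emph{Nature} 541, 2017.
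\bibitem{rigobon} R.~Rigobon. Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85, 2003.
\bibitem{wojcik} S.~Wojcik et al. Birdwatch: Crowd wisdom and bridging algorithms can inform understanding and reduce the spread of misinformation. arXiv:2210.15723, 2022.
\end{thebibliography}

\appendix

\section{Guide to the Appendix}

Appendix~\ref{app:pairwise} analyzes the pairwise fit. Appendices \ref{app:slope} and \ref{app:vertex} prove the two recovery theorems. Appendix~\ref{app:equilibrium} treats equilibria, and Appendix~\ref{app:lower} proves the lower bounds.

Beyond textbook facts we use one result, \cite[Corollary 3.12 and Remark 3.13]{bvh}, applied to the symmetric dilation of a rectangular matrix. Let $Z$ be a $U\times N$ matrix with independent centered entries bounded by $\sigma_*$. Suppose that the variances in each row and each column sum to at most $\sigma^2$. Then, for a universal constant $C$ and all $x\ge0$,
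\begin{equation}\label{eq:bvh}
\Pr\bigl(\|Z\|_\op\ge C\sigma+x\bigr)\le(U+N)\,e^{-x^2/(C\sigma_*^2)} .
\end{equation}

\section{Theory Appendix}\label{app:theory}

\subsection{Accuracy of the Pairwise Fit}\label{app:pairwise}

The following auxiliary bound is of the type proved in \cite{li,a}. We prove the version that we need, which has vector features, comparisons only within columns, and a misspecification term.

\begin{lemma}\label{lem:pairwise}
Suppose that ratings are posted independently according to
\[
P_{un}(da)=e_{un}\exp\bigl(\vartheta^*_{un}\cdot t(a)+r_{un}(a)\bigr)\nu_n(da),\qquad|r_{un}|\le\eta\le R,
\]
where the $\nu_n$ are probability measures with $\Cov_{\nu_n}(t)\succeq I/R$. Assume that $q_{un}\in[p/R,Rp]$, $U/N\in[1/R,R]$ and $k=pU\ge\log(U+N)$. Assume also that $\Theta^*$ is feasible for \eqref{eq:program} and has rank at most $3$. If $C_0$ is a large enough constant depending on $R$, the pairwise fit satisfies
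\[
\frac{\E\|\hat\Theta-\Theta^*\|_F^2}{UN}\le C\Bigl(\frac1k+\eta^2\Bigr),
\]
where $C$ depends only on $R$ and $C_0$.
\end{lemma}

\begin{proof}
Let $D=\hat\Theta-\Theta^*$, with entries $d_{un}\in\R^d$. Its columns sum to zero, and $\|D\|_{\max}\le2R$, so its entries are bounded. Put
\[
X=p\|D\|_F^2+\sqrt k\,\|D\|_* .
\]
The exponents in $P_{un}$ are bounded, so $cp\,\nu_n\le P_{un}\le Cp\,\nu_n$ and $e_{un}\le Cp$. Constants in Steps 1--3 depend only on $R$.

\paragraph{Step 1: noise matrices.}
Let $\omega_{un}$ indicate that $u$ posted on $n$. For deterministic, uniformly bounded functions $\varphi_{un}$, let $Z[\varphi]$ have entries $\omega_{un}\varphi_{un}(a_{un})-\int\varphi_{un}\,dP_{un}$. We use the monomials in $t$ of degree at most two, including $1$, and the coordinates of one further family defined in Step~3. By \eqref{eq:bvh} and Bernstein's inequality, with probability at least $1-C/U$,
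\[
\|Z[\varphi]\|_\op\le C\sqrt k\ \text{ for all these families},\qquad|\Omega_n|\le Ck\ \text{ for all }n.
\]
The complementary event contributes at most $C/U\le C/k$ to the claimed bound. We work on the good event.

For the entrywise product we have $\|F\circ G\|_*\le\|F\|_{\max}\|G\|_*$. Indeed, if $F=YY'^\top$ and $G=xx'^\top$ with Euclidean unit vectors $x,x'$, then $F\circ G=(\mathrm{diag}(x)Y)(\mathrm{diag}(x')Y')^\top$. Its nuclear norm is at most the product of the two Frobenius norms, and hence at most the product of the largest row norms of $Y$ and $Y'$. The general case follows from the singular value decomposition of $G$.

So, for a monomial $F$ of degree one or two, the matrix $(F(d_{un}))$ has nuclear norm at most $C\|D\|_*$. Scaling its columns by any numbers $|\lambda_n|\le1$, even random ones, does not increase that norm. By duality,
\begin{equation}\label{eq:dual}
\Bigl|\sum_n\lambda_n\sum_uZ[\varphi]_{un}F(d_{un})\Bigr|\le C\sqrt k\,\|D\|_* .
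\end{equation}
In particular, $S_n=\sum_u(\omega_{un}+q_{un})|d_{un}|^2$ satisfies
\begin{equation}\label{eq:Sn}
\sum_nS_n\le CX,\qquad S_n\le Ck .
\end{equation}

\paragraph{Step 2: curvature.}
Let $H\bigl((d,t),(d',t')\bigr)=((d-d')\cdot(t-t'))^2$. Let $\mu_n$ be the counting measure of the points $(d_{un},t(a_{un}))$, $u\in\Omega_n$. Define $\bar\mu_n$ by $\int G\,d\bar\mu_n=\sum_u\int G(d_{un},t(a))P_{un}(da)$, with $D$ held at its realized value. Put $Q_n=\iint H\,d\mu_nd\mu_n$ and $\bar Q_n=\iint H\,d\bar\mu_nd\bar\mu_n$. Since $\ell''\ge c$ on bounded sets,
\[
L(\hat\Theta)-L(\Theta^*)\ge\nabla L(\Theta^*)\cdot D+\frac ck\sum_nQ_n .
\]
The covariance assumption and $\sum_ud_{un}=0$ give
\[
\bar Q_n\ge cp^2\sum_{u,u'}|d_{un}-d_{u'n}|^2=2ckp\sum_u|d_{un}|^2 .
\]

As $H$ is symmetric, $Q_n-\bar Q_n=\int H_n\,d(\mu_n-\bar\mu_n)$, where $H_n(d,t)=\int H((d,t),\cdot)\,d(\mu_n+\bar\mu_n)$. This is a polynomial of degree at most two in $d$ and at most two in $t$. Its coefficients are $O(k)$, and the coefficients of monomials free of $d$ are $O(S_n)$.

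A monomial $F(d)\varphi(t)$ integrates against $\mu_n-\bar\mu_n$ to $\sum_uF(d_{un})Z[\varphi]_{un}$. Monomials involving $d$ are thus controlled by \eqref{eq:dual}. For the others, put $Y_n=\sum_\varphi|\sum_uZ[\varphi]_{un}|$, summing over the monomials in $t$, and let $W_1=k^{-1}\sum_nY_n^2$. By independence, $\E W_1\le CN$. By Cauchy--Schwarz and \eqref{eq:Sn}, $k^{-1}\sum_nS_nY_n\le C\sqrt{W_1X}$. Hence
\[
\frac1k\sum_nQ_n\ge cp\|D\|_F^2-C\sqrt k\,\|D\|_*-C\sqrt{W_1X}.
\]

\paragraph{Step 3: gradient.}
For a fixed note define
\[
\psi_{uu'}(a,a')=\ell'\bigl((\vartheta^*_{un}-\vartheta^*_{u'n})\cdot(t(a)-t(a'))\bigr)\,\bigl(t(a)-t(a')\bigr).
\]
The $(u,n)$ entry of $\nabla L(\Theta^*)$ is $\frac2k\omega_{un}\sum_{u'\ne u}\omega_{u'n}\psi_{uu'}(a_{un},a_{u'n})$.

Let $x=\vartheta^*_{un}\cdot t(a)+\vartheta^*_{u'n}\cdot t(a')$, and let $x'$ be the same expression with $a$ and $a'$ exchanged. Then $e^x\ell'(x-x')=-e^{x+x'}/(e^x+e^{x'})$ is symmetric in $a,a'$, while $t(a)-t(a')$ is antisymmetric. So $\iint\psi_{uu'}e^x\,d\nu_nd\nu_n=0$, and therefore
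\[
\Bigl|\iint\psi_{uu'}\,dP_{un}dP_{u'n}\Bigr|\le C\eta p^2 .
\]
The remaining family in Step~1 is
\[
\varphi_{un}(a)=\frac1k\sum_{u'\ne u}\int\psi_{uu'}(a,a')P_{u'n}(da').
\]
It is bounded, and $|\int\varphi_{un}dP_{un}|\le C\eta p$. Half of the gradient entry equals
\[
Z[\varphi]_{un}+\int\varphi_{un}\,dP_{un}+\omega_{un}V_{un},
\]
where, given $u$'s rating, $kV_{un}$ is a sum of independent centered terms with second moments at most $Cp$. Thus $W_2=\sum_{u,n}\omega_{un}|V_{un}|^2$ has $\E W_2\le CUNp/k=CN$. Apply \eqref{eq:dual} to the first term, and Cauchy--Schwarz with \eqref{eq:Sn} to the other two:
\[
|\nabla L(\Theta^*)\cdot D|\le C\sqrt k\,\|D\|_*+C\sqrt{(\eta^2kN+W_2)X}.
\]

\paragraph{Step 4: conclusion.}
Let $W=1+W_1+W_2+\eta^2kN$. Steps 2 and 3 and Young's inequality give
\[
L(\hat\Theta)-L(\Theta^*)\ge cp\|D\|_F^2-C'\sqrt k\,\|D\|_*-CW,
\]
with $C'$ independent of $C_0$. Let $D''$ be $D$ projected on the left and right onto the orthogonal complements of the column and row spaces of $\Theta^*$. Then $D'=D-D''$ has rank at most $6$, $\|D'\|_F\le\|D\|_F$, and $\|\Theta^*+D''\|_*=\|\Theta^*\|_*+\|D''\|_*$. Consequently
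\[
\|\Theta^*\|_*-\|\hat\Theta\|_*\le\|D'\|_*-\|D''\|_*\le2\sqrt6\,\|D\|_F-\|D\|_* .
\]
Take $C_0\ge C'$. Near-optimality of $\hat\Theta$ then gives $cp\|D\|_F^2\le C\sqrt k\,\|D\|_F+CW$, so $p\|D\|_F^2\le C(U+W)$. Divide by $pUN=kN$ and take expectations.
\end{proof}

\subsection{Linear Conformity (Proof of Theorem \ref{thm:linear})}\label{app:slope}

Here $z_n(a)=(a-j_n)/\rho_n$. Up to a bounded term free of $a$, which we absorb in $e_{un}$, \eqref{eq:parabola} reads
\[
\theta_n(a)=aB_n-\tfrac12a^2A_n,\qquad A_n=\alpha_n/\rho_n^2,\qquad B_n=j_nA_n+\beta_n/\rho_n .
\]
All these columns are bounded linear combinations of $\tilde w$, $\widetilde{wh}$ and $\widetilde{wf}$. They therefore form a centered matrix of rank at most $3$ and bounded max-norm. Changing $\nu_n$ by a bounded factor preserves the covariance condition up to a constant. So Lemma~\ref{lem:pairwise} applies, and $\varepsilon_n=\|\hat A_n-A_n\|+\|\hat B_n-B_n\|$ satisfies
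\[
\frac1N\sum_n\E\varepsilon_n^2\le C(1/k+\eta^2).
\]
We have $\|A_n\|\ge\Delta/K$ and $|\langle A_n,B_n-j_nA_n\rangle|\le Cb$. All the vectors involved are bounded. If $\varepsilon_n\le\Delta/(2K)$, it follows that
\[
|\hat\imath_n-j_n|\le\frac{|\langle\hat A_n,\hat B_n-j_n\hat A_n\rangle|}{\|\hat A_n\|^2}\le\frac{C(\varepsilon_n+b)}{\Delta^2}.
\]
Otherwise $|\hat\imath_n-j_n|\le1\le C\varepsilon_n/\Delta^2$, because $\Delta\le K$. Squaring and averaging proves the theorem. \qed

\subsection{General Conformity (Proof of Theorem \ref{thm:general})}\label{app:vertex}

\paragraph{Stability of the vertex.}
Fix $M\ge5$ and $R_1\ge1$. A \emph{configuration} is a tuple $(v,\alpha,\beta,z_1,\dots,z_M)$, with $v,\alpha,\beta\in\R^U$, such that
\[
\langle\alpha,\beta\rangle=0,\quad\|\alpha\|,\|\beta\|\in[1/R_1,R_1],\quad\|v\|\le R_1,\quad|z_l|\le R_1,\quad z_{l+1}-z_l\ge1/R_1 .
\]
Its \emph{points} are $v+z_l\beta-\frac12z_l^2\alpha$.

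\begin{lemma}\label{lem:vertex}
There are $\varepsilon_0,C>0$, depending only on $M$ and $R_1$, with the following property. If corresponding points of two configurations are within distance $\varepsilon\le\varepsilon_0$, then for some $s\in[1/C,C]$,
\[
\|v'-v\|+\|s\beta'-\beta\|+\max_l|z'_l-sz_l|\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_l$ and $\Gamma'_l$ be the points. Orthogonality gives
\[
z'_l=\frac{\langle\Gamma'_l-v',\beta'\rangle}{\|\beta'\|^2},\qquad
{z'_l}^2=-\frac{2\langle\Gamma'_l-v',\alpha'\rangle}{\|\alpha'\|^2}.
\]
Replace $\Gamma'_l$ by $\Gamma_l$ on the right. This shows that $z'_l=P(z_l)+O(\varepsilon)$ and ${z'_l}^2=Q(z_l)+O(\varepsilon)$, where $P$ and $Q$ have degree at most two and bounded coefficients. Write $P(z)=p_0+sz+p_2z^2$.

The polynomial $P^2-Q$ has degree at most four and is $O(\varepsilon)$ at five separated points. By Lagrange interpolation its coefficients are $O(\varepsilon)$. The top two give $p_2^2=O(\varepsilon)$ and $sp_2=O(\varepsilon)$. Now
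\[
1/R_1\le z'_2-z'_1=s(z_2-z_1)+O(\sqrt\varepsilon),
\]
so $s\ge1/C$ once $\varepsilon_0$ is small. Hence $p_2=O(\varepsilon)$ and $z'_l=p_0+sz_l+O(\varepsilon)$.

Substitute this in $\Gamma'_l=\Gamma_l+O(\varepsilon)$ and compare coefficients, again by interpolation:
\[
\alpha=s^2\alpha'+O(\varepsilon),\quad
\beta=s(\beta'-p_0\alpha')+O(\varepsilon),\quad
v=v'+p_0\beta'-\tfrac12p_0^2\alpha'+O(\varepsilon).
\]
Finally, $0=\langle\alpha,\beta\rangle=-s^3p_0\|\alpha'\|^2+O(\varepsilon)$. Thus $p_0=O(\varepsilon)$, and the claim follows.
\end{proof}

\paragraph{The fit in step 2 of the estimator.}
Choose a configuration that minimizes, to within $\delta$, the largest distance between its points and the $\hat\Gamma_{nl}$. Then clip the entries of $v'$ and $\beta'$ to $[-R_2,R_2]$. The constants are chosen in the order $M,R_1,R_2$, as described below.

An isometry fixing all the $\hat\Gamma_{nl}$ moves any $v',\alpha',\beta'$ into one fixed subspace of dimension at most $M+3$. The search is therefore over a bounded set of constant dimension, and a net of size polynomial in $k$ suffices.

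\begin{proof}[Proof of Theorem \ref{thm:general}]
If $\delta\ge1/M$ the bound is trivial, so assume otherwise. In \eqref{eq:parabola} we have $cp\le e_{un}\le Cp$, the density of $\nu_n$ lies in $[c,C]$, and each $\theta_{un}$ is $C$-Lipschitz.

\paragraph{Step 1: points on the curve.}
Put $\Gamma_{nl}=\theta_n(\xi_l)-\theta_n(\xi_1)$. On $I_1\cup I_l$,
\[
\theta_{un}(a)=\theta_{un}(\xi_1)+(\Gamma_{nl})_u\one_{I_l}(a)+O(\delta).
\]
First-half ratings fall in this set with probability of order $p\delta$, and the two intervals have comparable $\nu_n$-mass. The columns $\Gamma_{nl}$ are bounded combinations of $\tilde w$, $\widetilde{wh}$ and $\widetilde{wf}$. Lemma~\ref{lem:pairwise} thus applies with $\eta=C\delta$ and with $k\delta=\delta^{-2}\ge\log(U+N)$ in place of $k$. For $\varepsilon_n=\max_l\|\hat\Gamma_{nl}-\Gamma_{nl}\|+b+\delta$, it gives
\begin{equation}\label{eq:eps}
\frac1N\sum_n\E\varepsilon_n^2\le C(\delta^2+b^2).
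\end{equation}
It remains to prove $\E(\hat\imath_n-j_n)^2\le C\E\varepsilon_n^2+C/U$. Fix a note and drop its index.

\paragraph{Step 2: the law of the second half.}
Let $F$ be the set of raters with no first-half rating on this note. Given the first half of all the data, second-half ratings are independent, with laws
\[
e'_ue^{\theta_u(a)}\nu(da),\qquad e'_u=\frac{e_u\one\{u\in F\}}{2-q_u}.
\]
Let $\gamma=\sum_ue'_u\beta_u/\sum_ue'_u$. We claim that, with probability at least $1-C/U$,
\begin{equation}\label{eq:variance}
\sum_ue'_u(\beta_u-\gamma)^2\ge ck .
\end{equation}
The events $u\in F$ are independent, each with probability at least $\frac12$. As $\beta$ is centered, $\E\sum_{u\in F}(\beta_u-x)^2\ge U\kappa^2/2$ for every $x$. Apply Chebyshev's inequality to the three sums $\sum_{u\in F}\beta_u^r$, $r=0,1,2$. With probability at least $1-C/U$, we get $\sum_{u\in F}(\beta_u-x)^2\ge U\kappa^2/4$ simultaneously for all $|x|\le\max_u|\beta_u|$. This proves \eqref{eq:variance}, which also implies $\sum_ue'_u\ge ck$.

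From now on, condition on a first half for which \eqref{eq:variance} holds. Define
\[
\Psi(z)=\sum_ue'_u(\beta_u-\gamma)\exp\bigl(z\beta_u-\tfrac12z^2\alpha_u\bigr).
\]
Then $\Psi(0)=0$, $\Psi'(0)\ge ck$, and $|\Psi''|\le Ck$ on $[-K,K]$. The function $z(a)$ vanishes at $j$ and has difference quotients in $[1,K]$. So there is $r_0>0$ such that
\begin{equation}\label{eq:sign}
\mathrm{sign}(a-j)\,\Psi(z(a))\ge ck|a-j|\qquad\text{for }|a-j|\le r_0 .
\end{equation}
The constants in this step do not depend on $M$. We take $M=\max\{5,\lceil4K/r_0\rceil\}$.

\paragraph{Step 3: the fitted parabola.}
We may assume that $\varepsilon$ is below a small constant, since otherwise $|\hat\imath-j|\le1\le C\varepsilon$. Put $v=-\theta(\xi_1)$ and $z_l=z(\xi_l)$, so that $\Gamma_l=v+z_l\beta-\frac12z_l^2\alpha$. Let $\beta^\circ$ be the component of $\beta$ orthogonal to $\alpha$. Then $\|\beta-\beta^\circ\|\le Cb$, and so $\|\beta^\circ\|\ge\kappa/2$.

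For large $R_1$, the tuple $(v,\alpha,\beta^\circ,z_1,\dots,z_M)$ is a configuration. Its points are within $C\varepsilon$ of the $\hat\Gamma_l$, and hence within $C\varepsilon$ of the fitted points. Lemma~\ref{lem:vertex} gives a scale $s$ with
\[
\|v'-v\|+\|\beta'-\beta/s\|+\max_l|z'_l-sz_l|\le C\varepsilon .
\]
Choose $R_2$ to bound the entries of $v$ and of $\beta/s$ for every $s$ allowed by the lemma. Clipping then preserves this inequality.

Multiplying $\beta'$ by $s>0$ does not change the output. We may therefore assume that $\|\beta'-\beta\|\le C\varepsilon$, with the entries of $\beta'$ and $v'$ bounded by $C$. Some $l$ has $|z_l|\le K/M$, so
\[
|\xi_{l^*}-j|\le|z_{l^*}|\le K/M+C\varepsilon\le2K/M .
\]
The search window thus contains $j$ and lies within distance $4K/M\le r_0$ of it.

\paragraph{Step 4: the level $\hat\gamma$.}
When $I_1$ contains a second-half rating, $\hat\gamma-\gamma=H_1/H_0$, where
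\[
H_0=\sum_{u:\,a_u\in I_1}e^{v'_u},\qquad H_1=\sum_{u:\,a_u\in I_1}(\beta'_u-\gamma)e^{v'_u}.
\]
Both sums have variance at most $Ck\delta$, and $\E H_0\ge ck\delta$. On $I_1$ we have $v'_u+\theta_u(a)=v'_u-v_u+O(\delta)$. Also $\sum_ue'_u(\beta_u-\gamma)=0$, and $\sum_ue'_u|x_u|\le Ck\|x\|$ for every vector $x$. Since $\delta\le\varepsilon$, these facts give $|\E H_1|\le Ck\delta\varepsilon$.

The event $H_0<\E H_0/2$ has probability at most $C/(k\delta)$, and $\hat\gamma$ is always bounded. As $1/(k\delta)=\delta^2\le\varepsilon^2$,
\begin{equation}\label{eq:gamma}
\E(\hat\gamma-\gamma)^2\le C\varepsilon^2 .
\end{equation}

\paragraph{Step 5: the crossing.}
Let $J_a$ be the interval $(\min(a,j),\max(a,j)]$. Consider the two sums $\sum_u\beta'_u\one\{a_u\in J_a\}$ and $\sum_u\one\{a_u\in J_a\}$ over second-half ratings. Let $G(x)$ be the supremum of their absolute deviations from their means over $|a-j|\le x$. Then
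\begin{equation}\label{eq:maximal}
\E G(x)^2\le Ckx .
\end{equation}
To see this, symmetrize with independent signs, condition on the ratings, and order those on each side of $j$ by distance from $j$. Doob's $L^2$ inequality bounds the second moment by a constant times the expected number of ratings within distance $x$ of $j$.

Uniformly in $a$,
\[
\sum_ue'_u(\beta'_u-\hat\gamma)e^{\theta_u(a)}=\Psi(z(a))+O\bigl(k(\varepsilon+|\hat\gamma-\gamma|)\bigr).
\]
Integrate this against $\nu$ from $j$ to $a$ and use \eqref{eq:sign}. For every $a$ in the window,
\[
S(a)-S(j)\ge ck(a-j)^2-Ck(\varepsilon+|\hat\gamma-\gamma|)\,|a-j|-CG(|a-j|).
\]
Since $S(\hat\imath)\le S(j)$, the error $d=|\hat\imath-j|$ satisfies either $d\le C(\varepsilon+|\hat\gamma-\gamma|)$ or $G(d)\ge ckd^2$.

By \eqref{eq:maximal}, the second alternative occurs together with $d\in[x,2x]$ with probability at most $\Pr(G(2x)\ge ckx^2)\le C/(kx^3)$. Take $x=2^r\delta$ for $r\ge0$, and recall that $k\delta^3=1$. The second alternative contributes at most
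\[
\delta^2+C\sum_{r\ge0}(2^{r+1}\delta)^2\,2^{-3r}\le C\delta^2
\]
to $\E d^2$. With \eqref{eq:gamma}, the conditional mean squared error is at most $C\varepsilon^2$. Remove the conditioning, average over notes, and use \eqref{eq:eps} and $1/U\le\delta^2$.
\end{proof}

\subsection{Equilibria}\label{app:equilibrium}

\begin{proof}[Proof of Proposition \ref{prop:capture}]
Let $D_{\rm maj}$ and $D_{\rm min}$ be the weighted means of $x-m$ over the posted ratings in each camp. The fitted line passes through the two camp means, so its intercept is
\[
m+\rho\bigl[(1-\chi)D_{\rm maj}+\chi D_{\rm min}\bigr].
\]
Each $D$ is a convex combination of means of laws $\mathcal N(t,1/w_u)$ conditioned on $[-\Lambda,\Lambda]$. Here $t=i-\chi g-m$ for the majority, and $t=i+(1-\chi)g-m$ for the minority. These conditional means tend to $\pm\Lambda$ as $t\to\pm\infty$, uniformly for $w_u\in[1/K,K]$.

The bracket is continuous in $m$ and changes sign, so it has a zero. At any zero,
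\[
|D_{\rm maj}|\le\frac{\chi\Lambda}{1-\chi}<\Lambda,
\]
which forces $|i-\chi g-m|\le C_1$. The minority's value of $t$ is then within $C_1$ of $g$. Both statements about posting probabilities follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equilibrium}]
We have $j_n-m_n=T_n(i_n)-T_n(m_n)=\lambda_n(i_n-m_n)$ with $\lambda_n\in[1/K,1]$. Hence
\[
|i_n-j_n|\le(K-1)|j_n-m_n|\le(K-1)\bigl(|\E\hat\imath_n-j_n|+|m_n-\E\hat\imath_n|\bigr).
\]
Jensen's and Minkowski's inequalities give the stated bound.

Under \eqref{eq:utility}, the density of a posted rating is the product of two bounded factors. One is the Gaussian density evaluated at $a+\Phi_n'(a-m_n)$, which is continuous in $(a,m_n)$. The other is a measurable function of $a-m_n$. Translation is continuous in $L^1$ on bounded intervals, so the law of the data is continuous in $m$ in total variation. Thus $m\mapsto\E\hat\imath$ is a continuous map of $[0,1]^N$ to itself, and Brouwer's theorem gives an equilibrium.
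\end{proof}

\subsection{Lower Bounds (Proof of Theorem \ref{thm:lower})}\label{app:lower}

For (a) and (b), we choose independently and uniformly between two alternatives for each note. In both alternatives we set $e_{un}$ so that $q_{un}=p$. Suppose that their helpfulness values differ by $d$, and that the laws of the note's data have Kullback--Leibler divergence at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. The other notes carry no information about the choice. So every estimator has Bayes risk at least $\frac34\cdot\frac{d^2}4$ on each note.

\paragraph{(a)}
Let $T_n$ be the identity, let $i_n\in\{\frac12,\frac12+d\}$, and take
\[
\nu_n(da)\propto e^{-\bar w(i_n-1/2)a}\,da .
\]
Assumption~\ref{as:linear} holds for small $\kappa$. Given that $u$ posts, her rating has density proportional to
\[
\exp\Bigl(-\tfrac12w_u\bigl(a-\tfrac12-y_{un}\bigr)^2+(w_u-\bar w)\bigl(i_n-\tfrac12\bigr)a\Bigr).
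\]
The two alternatives differ by an exponential tilt of size $(w_u-\bar w)d$. A variable in $[0,1]$ has variance at most $1/4$, so the divergence is at most $(w_u-\bar w)^2d^2/8$ per posted rating. The total for the note is at most $k\Delta^2d^2/8$. Take $d=\min\{\frac12,1/(\Delta\sqrt k)\}$.

\paragraph{(b)}
Let $\nu_n$ be uniform, and let $z_n(a)$ be either
\[
2\bigl(a-\tfrac12\bigr)\qquad\text{or}\qquad2\bigl(a-\tfrac12\bigr)-\bigl(3d-|a-\tfrac12|\bigr)_+ .
\]
Both have difference quotients in $[1,3]$, and their zeros are $\frac12$ and $\frac12+d$. Set $i_n=m_n$ equal to the zero, and let $T_n^{-1}=z_n+i_n$. This is a valid conformity map.

For each rater, the two unnormalized log-densities differ by a function $\varphi$ with $|\varphi|\le Cd$, supported on an interval of length $6d$. The conditional densities are bounded. The divergence per posted rating is therefore
\[
\log\E e^{\varphi}-\E\varphi\le\E(e^\varphi-1-\varphi)\le Cd^3 .
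\]
The total is at most $Ckd^3$, so we may take $d=ck^{-1/3}$.

\paragraph{(c)}
Given that $u$ posts, the log-odds of rating $1$ against rating $0$ are
\[
\tau_nw_u\bigl(i_n-\tfrac12+y_{un}\bigr)+\log\frac{\nu_n(1)}{\nu_n(0)} .
\]
Put $w'_u=K+K^{-1}-w_u$, $h'_u=w_uh_u/w'_u$, $f'_u=w_uf_u/w'_u$ and $i'_n=1-i_n$. The first term changes by $-\tau_n(K+K^{-1})(i_n-\frac12)$. This does not depend on $u$, so it can be absorbed in $\nu_n$. If $\nu_n$ is a point mass, no change is needed.

Choose $e'_{un}$ to preserve $q_{un}$. The law of the data is then unchanged. Finally, $\tilde w'=-\tilde w$, $w'h'=wh$ and $w'f'=wf$, so $\Delta$ and $b$ are unchanged, while $w'_u\in[1/K,K]$ and $|h'_u|,|f'_u|\le K^3$. \qed

\end{document}
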